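# Spectrum Oligopoly on the Infinite Square Graph: Local Equilibria Beyond the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectrum oligopoly of Ghosh and Sarkar, each primary sells its channel on an independent set of a conflict graph. We ask how much of the region a primary must inspect before deciding whether to sell at one location. We consider the infinite square graph with i.i.d. channel states, any finite number of quality levels, and a positive probability that the channel is unavailable. We construct a symmetric Nash equilibrium (NE) in which a primary draws one of finitely many rules and then decides at each location from a window whose radius has an exponential tail. This holds even when the available locations percolate. With one quality level, we show that uniform selection among maximum independent sets has a unique infinite-volume limit, which is an NE. With two levels and additive penalties, the ratio of the two payoffs in a translation invariant symmetric NE sticks at every rational in $(1,3]$ as the quality gap grows. The main tool is an exponential decay theorem for the diluted hard-core model whose constants do not depend on the activities.

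## I. Introduction

### A. Motivation

In the market of Ghosh and Sarkar [1], license holders (primaries) lease channels of random quality to unlicensed users (secondaries). A primary chooses a set of non-interfering locations and a price at each of them. For large regions, where the channel state varies with the location, [1] treats node symmetric graphs with one quality level and leaves several levels open. Its equilibrium $\mathrm{SP_{sym}}$ picks a uniformly random maximum independent set of the available locations.

The infinite square graph is one of the main examples in [1]. There $\mathrm{SP_{sym}}$ is computed one component at a time, and the mean component size is bounded when the availability probability is below $1/4$. Above the percolation threshold, numerically about $0.593$, an infinite component appears. A uniformly random maximum independent set of that component has no direct meaning. To keep components small, [1] proposes sensing fewer locations, which forgoes sales.

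We ask whether percolation is an obstacle at all: *how far must a primary look in order to play an equilibrium at one location?* If the channel is available everywhere, a best set is one of the two checkerboards, and an arbitrarily distant boundary can determine which. We show that any positive density of unavailable locations destroys this dependence.

### B. Our Contributions

All results concern the infinite square graph with i.i.d. states in $\{0,\dots,n\}$, each of positive probability. State $0$ means unavailable.

We first let a primary choose an independent set with probability proportional to a product of *activities*, one for each selected node, depending on its state and parity. The mean influence of a boundary at distance $r$ is at most $Ce^{-\kappa r}$ (Theorem 1). The constants depend only on $n$ and the probability of state $0$. The bound therefore passes to maximum weight independent sets, for all real weights of the states. We need this uniformity because the market determines the weights, and may place them exactly at a tie.

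We then construct a symmetric NE, for every $n$, in which each decision is read from a window whose radius has an exponential tail (Theorem 2). For $n=1$ we show that $\mathrm{SP_{sym}}$ is well defined at every availability probability below one (Theorem 3).

Finally, for $n=2$ and additive penalties, we show that translation invariant symmetric NEs have a unique outcome. As the quality gap grows, the allocation changes only while the ratio of the two payoffs is fixed at a rational number (Theorem 4).

### C. Related Literature

Kasbekar and Sarkar [2] studied price competition with spatial reuse when a channel is available everywhere or nowhere. Quality levels were introduced in [1], [3], whose single location equilibrium we use. Gamarnik, Goldberg and Weber [4] proved locality of maximum weight independent sets for certain continuous weight distributions, such as exponential weights on graphs of degree at most three. Bhola et al. [5] studied maximum matchings of the diluted square lattice numerically.

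Our mechanism is the Imry–Ma effect, established by Aizenman and Wehr [6]. The closest result is due to Ayuso Ventura, Chiarini, Helmuth and Powell [7]. They prove that the hard-core model on $\mathbb Z^2$ has a unique Gibbs measure for non-constant i.i.d. finite activities satisfying a moment condition, and they ask for a quantitative version. For finitely many activity values, one of them zero, Theorem 1 gives an exponential rate. It also covers infinite activities, which are what the game requires.

Ding and Xia [8] and Aizenman, Harel and Peled [9] proved exponential decay for the Ising model in a Gaussian field. We follow their plan: compare two bounds on a surface tension, deduce a crossing estimate, and apply the tortuosity argument of Aizenman and Burchard [10]. We use the disagreement percolation of van den Berg and Steif [11].

A Gaussian field can be shifted continuously, whereas finitely many states produce ties and near ties. We handle these with three further steps: an entropy bound for random cuts, a crossing estimate based on trimmed sums, and a reduction of the weights in the spirit of Frank and Tardos [12].

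## II. System Model

### A. Conflict Graph and Channel States

The conflict graph is $\mathbb Z^2$ with nearest neighbor edges. A node is *even* or *odd* according to the sum of its coordinates. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $B_r=\{a:|a|\le r\}$.

There are $l$ primaries, and $m$ secondaries at each node, with $1\le m<l$. A primary observes only its own channel states $J=(J_a)$. States are independent across nodes and primaries, with $\mathbb P(J_a=j)=q_j>0$ for $0\le j\le n$. Node $a$ is *available* if $J_a\ne0$. We put $q=1-q_0\in(0,1)$.

### B. Penalty Functions and Payoff

A channel in state $j$ at price $p$ carries the penalty $g_j(p)$. Secondaries buy up to $m$ channels in increasing order of penalty, break ties at random, and refuse penalties above $v$. A sale costs the primary $c$.

As in [1], $g_j$ is continuous and strictly increasing with inverse $f_j$, where $f_1<\dots<f_n$ and $f_1(v)>c$. For $i<j$, the ratio $(f_i-c)/(f_j-c)$ is strictly increasing where $f_i>c$.

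A strategy assigns to $J$ a random independent set $I$ of available nodes, with a penalty at each node of $I$. It is *invariant* if its joint law with $J$ is translation invariant. In that case $\alpha_j=\mathbb P(a\in I,\ J_a=j)$ does not depend on $a$.

### C. Solution Concept

Total payoffs are infinite, so we compare them locally.

**Definition 1.** A strategy is a *symmetric NE* if, when all competitors use it, almost surely no change of the selected set and the penalties at finitely many nodes increases the sum of the expected payoffs at those nodes.

An arbitrary deviation then gains only $O(r)$ on $B_r$, so it cannot raise the payoff per location.

**Definition 2.** Let $u\in(0,\infty)^n$, and give an available node $a$ the weight $u_{J_a}$. An independent set of available nodes is *locally optimal for $u$* if no finite change to another such set increases its weight.

## III. Initial Results

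### A. The Single Location Game

Let $W(x)=\mathbb P(\mathrm{Bin}(l-1,x)<m)$. For $\alpha_j>0$ with $\sum_j\alpha_j<1$, put $\gamma_j=\sum_{i\ge j}\alpha_i$, $v_0=v$, and

$$U_j(\alpha)=(f_j(v_{j-1})-c)\,W(\gamma_j),\qquad v_j=g_j\big(c+U_j(\alpha)/W(\gamma_{j+1})\big).\tag{1}$$

By [1, Theorem 1], proved in [3], the single location game with state probabilities $\alpha$ has a unique NE. Its payoff in state $j$ is $U_j(\alpha)>0$. By (1), $U$ is continuous.

**Lemma 1.** *An invariant strategy is a symmetric NE if and only if all $\alpha_j$ are positive, its penalties follow the single location NE for $\alpha$, and $I$ is almost surely locally optimal for $U(\alpha)$.*

*Proof.* In an NE every isolated available node is selected, so $\alpha_j\ge q_jq_0^4$. The penalties at a node are best responses exactly when their laws form the single location NE. A node in state $j$ is then worth $U_j(\alpha)$, and Definition 1 reduces to Definition 2. ∎

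### B. Randomized Selection in a Finite Window

Fix $2n$ positive activities, one for each nonzero state and each parity. Let $\lambda_a$ be the activity of an available node $a$, and put $\beta=\log(2+\lambda_{\max})$.

Let $\Lambda$ be finite, and let $\tau\subset\Lambda^c$ be a *boundary condition*. A set $I\subset\Lambda$ is *feasible* if it is independent, consists of available nodes, and has no neighbor in $\tau$. The hard-core law on feasible sets is

$$\nu_\Lambda^\tau(I)=\frac1{Z_\Lambda^\tau}\prod_{a\in I}\lambda_a .$$

The conditions $+$ and $-$ consist of all even and all odd nodes of $\Lambda^c$, respectively.

A set is *high* at an even node that it contains and at an odd node that it omits. Otherwise it is *low*. We order sets by pointwise height. The feasible sets form a distributive lattice, whose join takes unions on even nodes and intersections on odd nodes.

We measure the influence of the boundary by

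$$\delta_\Lambda(a)=\big|\nu_\Lambda^+(a\notin I)-\nu_\Lambda^-(a\notin I)\big|,\qquad h_\Lambda(a)=\Big|\log\frac{\nu_\Lambda^+(a\notin I)}{\nu_\Lambda^-(a\notin I)}\Big|.$$

Given $J$, draw $I^\pm$ independently from $\nu_\Lambda^\pm$. Let $D_\Lambda$ be the union of the components of $I^+\triangle I^-$ that are adjacent to $\Lambda^c$. We write $P_J$ for probabilities given $J$, while $\mathbb P$ and $\mathbb E$ also average over $J$.

**Lemma 2.**

1. *$\nu_\Lambda^\tau$ is stochastically increasing in $\tau$. Decreasing events of $D_\Lambda$ are positively correlated under $P_J$.*
2. *$P_J(a\in D_\Lambda)=\delta_\Lambda(a)\le1-e^{-h_\Lambda(a)}\le h_\Lambda(a)\le\beta$.*
3. *If $a\in\Delta\subset\Lambda$, then $h_\Lambda(a)\le h_\Delta(a)$, and $D_\Lambda\cap\Delta$ is stochastically dominated by $D_\Delta$ under $P_J$. If $\Delta$ is a union of disjoint, mutually non-adjacent sets $\Delta_i$, then $D_\Delta$ is the union of the $D_{\Delta_i}$, and these are independent under $\mathbb P$.*

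These facts are essentially those of [11].

*Proof.* The weights are log-modular, so Holley's inequality gives monotonicity in $\tau$, and the FKG inequality applies [13].

At a disagreement next to $\Lambda^c$, feasibility forces $I^+$ to be high and $I^-$ to be low. Since both are independent sets, this propagates along any path of disagreements. Hence $D_\Lambda$ increases with $I^+$ and decreases with $I^-$, which proves part 1.

Exchanging the samples on $\Lambda\setminus D_\Lambda$ preserves $D_\Lambda$ and their joint law. This gives the identity in part 2. The inequalities follow from $1-(x-y)\ge y/x$ for $0<y\le x\le1$, and from $\nu^\tau_\Lambda(a\notin I)\ge1/(1+\lambda_{\max})$.

For part 3, condition on both samples outside $\Delta$. Their laws in $\Delta$ then lie between $\nu_\Delta^-$ and $\nu_\Delta^+$. Finally, $\nu^\pm_\Delta$ factorizes over the $\Delta_i$, and each factor depends only on the states in $\Delta_i$. ∎

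## IV. Influence of Distant Locations

**Theorem 1.** *There are $C,\kappa>0$, depending only on $n$ and $q\in(0,1)$, such that for every choice of the $2n$ activities, every node $a$ and every $r\ge1$,*

$$\mathbb E\,\delta_{a+B_r}(a)\le Ce^{-\kappa r}.$$

A finite window has finitely many state vectors and feasible sets. The same bound therefore holds for every limit of hard-core laws along a sequence of activities.

The assumption $q<1$ cannot be dropped. For $n=1$, $q=1$ and equal activities tending to infinity, the conditions $+$ and $-$ select opposite checkerboards.

*1) Outline of Proof of Theorem 1:* Let $e^{-T}$ be the probability that no disagreement crosses an annulus of size $L$. Perturbing the availability probability by order $1/L$ shows that $T$ is at least of order $L^{-1}\sum h$, summed over the center (Lemma 3). Conversely, $T$ is at most the sum of $h$ over a cut of the annulus, plus the entropy of the cut (Lemma 4).

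For straight cuts the two bounds have the same order. This is enough to keep the probability of a disagreement circuit away from one (Lemma 5). Disagreement paths must therefore be long (Lemma 6), so much cheaper cuts exist. It follows that $\mathbb Eh/\beta$ decays faster than any power (Lemma 7). Finally, in a window of radius $r$ we may take $\beta$ polynomial in $r$. The details are in the Appendix.

## V. Symmetric NE Strategy Profiles

### A. A Local NE for Any Number of States

The *profile* $\chi(I)\in\mathbb Z^{2n}$ of a finite set counts its nodes by state and parity. A *ranking* is a translation invariant total order $\succ$ on $\mathbb Z^{2n}$. A feasible set is *best* if its profile is maximal. We show below that the best set is unique.

**Rule $\mathrm{SP}_\succ$.** At node $a$, compute the best sets of $a+B_r$ under $+$ and $-$, for $r=1,2,\dots$. Stop at the first radius $\rho(a)$ at which they agree at $a$. Offer the channel at $a$ if both contain $a$.

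**Theorem 2.** *In the model of Section II, for every $n$, there is an invariant symmetric NE of the following form. A primary draws one of at most $2n+2$ rankings, independently of its channel states, and applies $\mathrm{SP}_\succ$ at every node. It draws each penalty from a law that depends only on the state at that node. Moreover,*

$$\mathbb P(\rho(a)>r)\le Ce^{-\kappa r},$$

*where $C$ and $\kappa$ depend only on $n$ and $q$.*

Thus the bound on the window does not depend on the numbers of primaries and secondaries, or on the penalty functions. Each step of the rule is a minimum cut computation in a bipartite graph, and no enumeration of independent sets is needed. For $n=1$ the NE is explicit: rank by cardinality, and let one fair coin decide whether ties favor even or odd nodes.

*1) Proof of Theorem 2:* We first analyze one ranking and then apply a fixed point theorem.

Let $I$ and $I'$ be best. The profiles of their join and meet add up to $\chi(I)+\chi(I')$, so both are maximal. Hence $I\cup I'$ and $I\cap I'$ have equally many nodes of each parity, and $I=I'$.

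On any finite set of vectors, $\succ$ agrees with a real linear functional $\theta$. Otherwise Gordan's theorem would give a vanishing positive integer combination of vectors $\succ0$. The point mass on the best set is therefore the limit of the hard-core laws with activities $e^{b\theta_i}$ as $b\to\infty$. Theorem 1 gives the bound on $\rho(a)$, and the best set is monotone in $\tau$.

A best set restricts to a best set in every smaller window. So in every window containing $a+B_{\rho(a)}$, under every boundary condition, the best set agrees with $\mathrm{SP}_\succ$ at $a$. Almost surely the rule thus produces an independent set $I_\succ$ that is best in every finite window, given its values outside.

Call $\succ$ *compatible* with $u$ if every vector of positive $u$-weight is $\succ0$. Such rankings exist: compare weights first and break ties lexicographically. For them $I_\succ$ is locally optimal for $u$.

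Choose by a fair coin between $\succ$ and the ranking obtained by exchanging the parities. This gives an invariant selection, whose selection probabilities we denote by $\alpha(\succ)$. The rankings form a compact space under pointwise convergence, and compatibility is a closed relation. Up to an error $Ce^{-\kappa r}$, the vector $\alpha(\succ)$ is determined by finitely many comparisons. Hence it is continuous in $\succ$.

It follows that the correspondence

$$\alpha\longmapsto\operatorname{conv}\{\alpha(\succ):\ \succ\text{ is compatible with }U(\alpha)\}$$

maps $\prod_j[q_jq_0^4,q_j]$ to itself, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a fixed point. By Carathéodory's theorem it is a mixture of at most $n+1$ vectors $\alpha(\succ)$. Lemma 1 completes the proof. ∎

### B. Uniform Selection Among Maximum Independent Sets

**Theorem 3.** *Let $n=1$ and $0<q<1$. For almost every $J$, the uniform law on the maximum feasible sets of $\Lambda$ converges weakly as $\Lambda\uparrow\mathbb Z^2$. The limit does not depend on the windows or the boundary conditions. With the single location penalties, it is an invariant symmetric NE.*

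This limit defines $\mathrm{SP_{sym}}$ on the infinite component.

*1) Proof of Theorem 3:* The uniform law is the limit of hard-core laws with equal activities tending to infinity. For this law, $\delta_{a+B_r}(a)$ is nonincreasing in $r$, so it tends to zero almost surely by Theorem 1.

By monotone coupling with $+$, the marginals on a finite set $F$ under any two boundary conditions differ by at most $2\sum_{a\in F}\delta_\Lambda(a)$ in total variation. The marginal in a larger window is a mixture of such marginals. This proves convergence to a unique limit.

Uniqueness gives invariance. Optimality in a fixed window involves finitely many nodes, so it passes to the limit. Lemma 1 now applies. ∎

## VI. The Premium for Quality

Let $n=2$ and $g_j(p)=p-e_j$, with $e_1<e_2$. Define the *quality gap* $\omega=(e_2-e_1)/(v+e_1-c)$ and the *premium* $\pi=U_2/U_1$. Then (1) gives

$$\omega=(\pi-1)\,\frac{W(\alpha_1+\alpha_2)}{W(\alpha_2)}.\tag{2}$$

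**Theorem 4.** *In this setting, fix $l,m,q_1,q_2$. For each $\omega>0$, all invariant symmetric NEs have the same $\alpha(\omega)$ and $\pi(\omega)$. Moreover:*

1. *$\pi$ is continuous, nondecreasing, and maps onto $(1,\infty)$.*
2. *$\pi$ takes every rational value in $(1,3]$ on an interval of positive length (a plateau). It has no plateau at an irrational value.*
3. *For $\omega<\omega'$, the difference $\alpha(\omega')-\alpha(\omega)$ is the sum of the increments of $\alpha$ over the parts of the plateaus in $[\omega,\omega']$.*

On a plateau at $p/k$, primaries are indifferent between $k$ good locations and $p$ poor ones. They absorb a larger quality gap by breaking such ties differently.

*1) Proof of Theorem 4:* For $\pi>1$, let $A(\pi)$ be the set of vectors $\alpha$ of invariant selections that are locally optimal for $(1,\pi)$. It is convex, and it is nonempty by the proof of Theorem 2.

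Let $I$ be such a selection, and let $I'$ be any invariant selection, with vector $\alpha'$. Replace $I\cap B_r$ by $I'\cap B_{r-1}$, take expectations, and let $r\to\infty$. This gives $\alpha_1+\pi\alpha_2\ge\alpha_1'+\pi\alpha_2'$.

Hence $\alpha_1+\pi\alpha_2$ is constant on $A(\pi)$. For $\pi<\pi'$, $\alpha\in A(\pi)$ and $\alpha'\in A(\pi')$, we also get

$$0\le\pi(\alpha_2'-\alpha_2)\le\alpha_1-\alpha_1'\le\pi'(\alpha_2'-\alpha_2).\tag{3}$$

The pairs $(\pi,\alpha)$ with $\alpha\in A(\pi)$ therefore form a chain. Along it, $\pi$ and $\alpha_2$ are nondecreasing and $\alpha_1+\alpha_2$ is nonincreasing. The right side of (2) is thus strictly increasing along the chain.

By Lemma 1, a pair is an equilibrium outcome exactly when (2) holds. By Theorem 2, every $\omega>0$ occurs. This proves uniqueness. It also proves part 1, since a monotone surjection between intervals is continuous. There is a plateau at $\pi$ exactly when $A(\pi)$ has more than one point.

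For irrational $\pi$, rank by weight and then by a fixed lexicographic order. Let $\bar\alpha(\pi)\in A(\pi)$ be the resulting vector. Let $\bar\alpha^r(\pi)$ be its approximation using windows of radius $r$ with the condition $+$.

The function $\bar\alpha^r$ is a step function. Its breakpoints are fractions with numerator and denominator at most $(2r+1)^2$. Also $|\bar\alpha-\bar\alpha^r|\le Ce^{-\kappa r}$ for all $\pi$. So $\bar\alpha^{r+1}-\bar\alpha^r$ has total variation $O(r^4e^{-\kappa r})$, which is summable. Thus $\bar\alpha$ is a pure jump function whose jumps are at rationals.

Both limits $\bar\alpha(\pi\pm)$ belong to $A(\pi)$, by compactness of the rankings and continuity of $\alpha(\succ)$. By (3), $A(\pi)$ is the segment between them. This proves part 3 and excludes irrational plateaus.

It remains to produce a tie at $\pi=p/k\in(1,3]$. Take a horizontal path of $2k+1$ nodes with states $1,2,1,\dots,2,1$. Give the $i$th node of state $2$ exactly $d_i$ vertical neighbors of state $1$, where

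$$d_1+\dots+d_i=\lceil i(\pi-1)\rceil-1\qquad(1\le i\le k).$$

Then $d_i\in\{0,1,2\}$. Make all other neighbors of this cluster unavailable. Put $r_0=0$ and $r_i=i(\pi-1)-(d_1+\dots+d_i)\in(0,1]$, so that $r_k=1$.

At the $i$th node of state $2$, assign $1-r_{i-1}$ to the left edge, $r_i$ to the right edge, and $1$ to each vertical edge of the cluster. The numbers at each node add up to its weight. No independent set of the cluster therefore weighs more than their total, $k\pi$.

The set of all nodes of state $1$ attains this total, and so does the set of all nodes of state $2$. Such clusters have positive density. Choosing the first set on all of them, or the second on all of them, gives two different points of $A(\pi)$. ∎

## VII. Conclusions and Future Work

On the square graph with i.i.d. states, percolation of the available locations does not prevent a local equilibrium, for any finite number of quality levels. Our constants are far too large for numerical use.

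Several questions remain. We have not given an efficient sampler for the uniform law of Theorem 3, or an algorithm for the fixed point of Theorem 2. The proof uses both planarity and bipartiteness, so the triangular and eight-neighbor graphs of [1] are not covered.

## Appendix

We prove Theorem 1. Constants depend only on $q$ unless stated otherwise. For an integer $L\ge1$, put

$$B=B_{4L},\qquad\Lambda=B_{14L},\qquad R=\Lambda\setminus B,\qquad S=B_{11L}\setminus B_{9L}.$$

We write $F^o$ for the odd nodes of a set $F$. A *crossing* is a path in $R$ from a neighbor of $\Lambda^c$ to a neighbor of $B$. Define

$$T=-\log P_J(D_R\text{ contains no crossing}).$$

It depends only on the states $J_R$ in $R$.

Under $\mathbb P_{s,t}$, nodes of $B^o$ are available with probability $q+s$, and nodes of $R^o$ with probability $q+t$. The law of a state given availability is unchanged, as are all other nodes. We write $J^a$ for $J$ with $a$ made unavailable.

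### A. Two Bounds on $T$

The first bound is a hard-core version of [9, Theorem 4.2 and Proposition 4.3].

**Lemma 3.** *For every $J_R$ and $0<s_0<\min(q,1-q)$,*

$$\int_{-s_0}^{s_0}\mathbb E_{s,0}\Big[\sum_{a\in B_L^o}h_\Lambda(a)\,\Big|\,J_R\Big]\,ds\le T.$$

*Proof.* For an independent set $\eta\subset B$, let $Z^{\pm,\eta}$ be the partition function of $R$ with the condition $\pm$ outside $\Lambda$ and $\eta$ in $B$. Draw $I$ and $I'$ independently under $(+,\eta)$ and $(-,\eta')$. Let $Q$ be the union of the components of $I\triangle I'$ adjacent to $\Lambda^c$.

On $Q$, the set $I$ is high and $I'$ is low. By monotonicity, $Q$ contains no crossing with probability at least $e^{-T}$. In that case exchange the samples on $R\setminus Q$. They agree at the nodes of $R\setminus Q$ adjacent to $Q\cup\Lambda^c$, so the new pair is feasible for $(+,\eta')$ and $(-,\eta)$. The exchange is injective and preserves the product of the weights. Hence

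$$Z^{+,\eta'}Z^{-,\eta}\ge e^{-T}Z^{+,\eta}Z^{-,\eta'}.$$

The ratio $Z_\Lambda^-/Z_\Lambda^+$ is a weighted average of the ratios $Z^{-,\eta}/Z^{+,\eta}$. So $H(J)=\log(Z_\Lambda^-/Z_\Lambda^+)$ varies by at most $T$ as the states in $B$ vary.

For odd $a$ we have $H(J)-H(J^a)=h_\Lambda(a)\ge0$. Differentiating the product measure gives

$$\frac{d}{ds}\mathbb E_{s,0}[H\mid J_R]=\frac1{q+s}\sum_{a\in B^o}\mathbb E_{s,0}[h_\Lambda(a)\mid J_R].$$

Integration proves the lemma. ∎

**Lemma 4.** *Fix $J$. Let $\mathcal N\subset R$ be a random set that meets every crossing contained in $D_R$, and let $\operatorname{Ent}(\mathcal N)$ be its Shannon entropy in nats. Then*

$$T\le E_J\sum_{a\in\mathcal N}h_R(a)+\operatorname{Ent}(\mathcal N).$$

*Proof.* For a fixed set $F$, the event that $F$ meets every crossing in $D_R$ is decreasing. Its probability is at least $P_J(\mathcal N=F)$. If it occurs and $F\cap D_R=\emptyset$, there is no crossing. By Lemma 2,

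$$e^{-T}\ge P_J(\mathcal N=F)\prod_{a\in F}e^{-h_R(a)}.$$

Take logarithms and average over the law of $\mathcal N$. ∎

### B. Circuits

A *circuit* is a cycle in $B\setminus B_L$ that surrounds $B_L$.

**Lemma 5.** *There are $\delta_0>0$ and $L_0$ such that $\mathbb P(D_\Lambda\text{ contains a circuit})\le1-\delta_0$ for all $L\ge L_0$ and all activities.*

*Proof.* Let $\phi(J)$ be the $P_J$-probability of this event. Let $\phi^-(J)\ge\phi(J)$ be the probability that $I^-$ is low on some circuit.

*Step 1: circuits transmit influence.* We claim that for $a\in B_L^o$,

$$\phi(J)\ge\tfrac12\ \text{ and }\ \phi^-(J^a)\ge\tfrac12\quad\Longrightarrow\quad h_\Lambda(a)\ge h_B(a)/5.\tag{4}$$

Let $x,y,x_B,y_B$ be the probabilities of $a\notin I$ under $\nu_\Lambda^+,\nu_\Lambda^-,\nu_B^+,\nu_B^-$. Then $y_B\le y\le x\le x_B$.

The outermost circuit in $D_\Lambda$ is determined by the samples on and outside it. Given that circuit, the samples inside have the conditions $+$ and $-$ on a subset of $B$. So $x-y\ge(x_B-y_B)/2$ by Lemma 2.

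Conditioning in the same way on the outermost high circuit of $I^+$ gives $x\ge x_B/2$. Conditioning on the outermost low circuit of $I^-$ gives

$$y\,\phi^-(J^a)=\nu_\Lambda^-(a\notin I,\text{ some circuit is low})\le y_B.$$

Together these yield

$$h_\Lambda(a)\ge\max\big\{\tfrac12(1-e^{-h_B(a)}),\ h_B(a)-\log4\big\}.$$

Use the first term when $h_B(a)\le2$ and the second otherwise. This proves (4).

*Step 2: few nodes are exceptional.* Put $A=10^5$, and take $L$ so large that $A/L<\min(q,1-q)$. By FKG, $\phi^-(J^a)\le\phi^-(J)$ for odd $a$. Call $a\in B_L^o$ *pivotal* if $\phi^-(J^a)<\frac12\le\phi^-(J)$.

The $s$-derivative of $\mathbb P_{s,t}(\phi^-\ge\frac12)$ is at least the mean number of pivotal nodes. For $s$ uniform on $[-A/L,A/L]$, that mean is therefore at most $L/(2A)$. With probability at least $0.999$, at most $L/80$ nodes are pivotal.

*Step 3: trimmed sums.* Let $X$ be the sum of $h_B(a)$ over $a\in B_L^o$, with the $\lfloor L/80\rfloor$ largest terms deleted. Let $X_1,\dots,X_{40}$ be its translates by the points of $2L\mathbb Z^2$ of norm $10L$. The corresponding translates of $B_L$ cover $S$, and those of $B$ lie in $R$.

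Split $S$ into $L$ rings of width two. The odd nodes of each ring meet every crossing. At least $L/2$ rings contain no deleted node. Apply Lemma 4 to the cheapest of these rings, which is a deterministic cut. With Lemma 2(3), this gives

$$T\le\frac2L\sum_iX_i.\tag{5}$$

*Step 4: comparison.* For $|s|,|t|\le A/L$, the density of $\mathbb P_{s,t}$ with respect to $\mathbb P$ has second moment at most

$$\Big(1+\frac{A^2}{L^2q(1-q)}\Big)^{|\Lambda|}\le C.$$

Suppose that $\mathbb E\phi>1-\delta_0$. If $\delta_0$ is small enough, the Markov and Cauchy–Schwarz inequalities give $\mathbb P_{s,t}(\phi<\frac12)\le0.001$ for all such $s,t$.

Let $\xi(s)$ be the least number with $\mathbb P_{s,0}(X\le\xi(s))\ge0.99$. Since $X$ takes finitely many values, $\xi(s)$ attains its minimum $\xi$ over $|s|\le A/L$ at some $t$. Fix this $t$.

The event $\mathcal E=\{X_i\le\xi\text{ for all }i\}$ depends only on $J_R$ and has $\mathbb P_{s,t}$-probability at least $0.6$. On $\mathcal E$, (5) gives $T\le80\xi/L$. If $\xi=0$, then $T=0$ and hence $\phi=0$ on $\mathcal E$, a contradiction. So $\xi>0$.

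For each $s$, the event $X\ge\xi$ has probability at least $0.01$ and is independent of $\mathcal E$. Take $s$ uniform on $[-A/L,A/L]$. With probability at least $0.006-0.002$, both events occur, $\phi\ge\frac12$, and at most $L/80$ nodes are pivotal. Then (4) gives $\sum_{a\in B_L^o}h_\Lambda(a)\ge\xi/5$.

Averaging Lemma 3 over $J_R\in\mathcal E$, we obtain

$$\frac{160\,\xi}{L}=\frac{2A}{L}\cdot0.004\cdot\frac\xi5\le\frac{80\,\xi}{L},$$

a contradiction. ∎

### C. Disagreement Paths Are Long

We give a self-contained form of the argument of [10]. Distances in this subsection are Euclidean.

Fix an integer $N\ge4$ and a multiple $k$ of $N$. The *grid points* are the elements of $(k/N)\mathbb Z^2$. The *box* of a grid point $x$ is $x+B_{10k}$.

Consider a path from $y_0$, stopped when it first reaches distance at least $\rho$ from $y_0$. Put $K=\lfloor\rho/(k+1)\rfloor$. For $i<K$, let $y_{i+1}$ be the node following the last visit to the open disc of radius $k$ about $y_i$. Let $x_i$ be a grid point nearest to $y_i$. We call $(x_0,\dots,x_{K-1})$ the *trace*. Its points are pairwise at least $k/2$ apart, and its steps have length at most $2k$.

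**Observation 1.** *Let $0<\vartheta\le1$. Suppose that "$x$ is bad" is an increasing property of the disagreement set within the box of $x$. Suppose that under $D_{x+B_{10k}}$ it has probability at most $p(N,\vartheta)=(100N^2)^{-10^4/\vartheta}$. Fix $x_0$, $K$ and a finite region $\Delta$. The probability that some trace of length $K$ from $x_0$, with all boxes in $\Delta$, has at least $\vartheta K$ bad points for $D_\Delta$ is at most $2^{-K}$.*

*Proof.* There are at most $(25N^2)^K$ traces and $2^K$ choices of bad points. By comparing areas, a box meets or touches fewer than $10^4$ boxes of the trace, itself included. So at least $\vartheta K/10^4$ bad points have disjoint, non-adjacent boxes. Apply Lemma 2(3) and a union bound. ∎

**Lemma 6.** *There is $\varepsilon>0$ such that the following holds for all large $L$ and all activities. With probability at least $1-e^{-L^{1/3}}$, every path in $D_R\cap S$ from $\{|a|=11L\}$ to $\{|a|=9L+1\}$ has more than $\lceil L^{1+2\varepsilon}\rceil$ odd nodes.*

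*Proof. Step 1: rectangles.* Consider a $6L'\times L'/2$ rectangle in any position and direction, with $L'$ a large integer. Move a distance $2L'$ from its center, parallel to its short side, and take an even node $z$ within distance $1$ of that point.

The four quarter-turn images of the rectangle about $z$ form a frame in $z+(B_{4L'}\setminus B_{L'})$. If $D_{z+B_{14L'}}$ traverses all four lengthwise, it contains a circuit around $z+B_{L'}$. By Lemma 5 and symmetry, it traverses the given rectangle with probability at most $1-\delta_0/4$.

*Step 2: straight paths.* Call a grid point $x$ *straight* if the disagreement set contains a path from some $y$ to some $y'$ that stays within $k/N$ of the segment $yy'$, where $\|y-x\|\le k/N$ and $k\le\|y'-y\|\le k+1$.

Take $N$ and $k/N$ large, and put $L'=16k/N$. Fix $7N$ unit vectors that approximate every direction within $1/N$. For one of them, $e$, the path stays within $L'/4$ of the line $x+\mathbb Re$. It then traverses the rectangles along this line with centers

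$$x+(k/4+50L'i)\,e,\qquad 0\le i\le N/1600.$$

Their regions $z+B_{14L'}$ are disjoint, non-adjacent, and contained in the box of $x$. By Lemma 2(3), $x$ is straight with probability at most $7N(1-\delta_0/4)^{N/1600}$. Fix $N$ so that this is at most $p(N,\frac12)$. Put $\zeta=N^{-2}$ and $p_1=p(N,\zeta/8)$.

*Step 3: a gain at one scale.* Call $x$ *$\mu$-fast* if some path in the disagreement set starts within $2k$ of $x$ and reaches a distance $\rho'\in[k/N,3k]$ from its start in fewer than $\mu\rho'$ steps. Say that $(k,\mu)$ is *good* if every grid point $x$ is $\mu$-fast for $D_{x+B_{10k}}$ with probability at most $p_1$.

Consider the part of a path from $y_i$ to its first node $y'$ at distance at least $k$ from $y_i$. These parts are edge-disjoint for different $i$. If $x_i$ is not fast, this part has at least $\mu k$ steps. If $x_i$ is also not straight, the part visits a node $b$ more than $k/N$ from the segment $y_iy'$. It then has at least

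$$\mu\big(\|b-y_i\|+\|y'-b\|\big)\ge\mu k\sqrt{1+4\zeta}\ge\mu k(1+\zeta)$$

steps.

Let $(k,\mu)$ be good, and fix $x_0$ and $K$. By Observation 1, outside an event of probability $2^{1-K}$, every trace with boxes in the region has fewer than $K/2$ straight points and fewer than $\zeta K/8$ fast points. The path then has at least

$$\mu kK(1+\zeta/4)\ge\mu(1+\zeta/8)\rho\tag{6}$$

steps, provided that $k$ and $K$ exceed a constant.

*Step 4: iteration.* Let $\Gamma$ be a large integer. A path witnessing fastness at scale $\Gamma k$ has at most $(5\Gamma N)^2$ choices of $x_0$, and it has $K\ge\Gamma/(3N)$. The boxes of its trace lie in the box at scale $\Gamma k$. Fix $\Gamma$ so large that (6) applies and

$$4(5\Gamma N)^2\,2^{-\Gamma/(3N)}\le p_1.$$

Then $(\Gamma k,(1+\zeta/8)\mu)$ is good whenever $(k,\mu)$ is good and $k$ is large.

No point is $1$-fast. So $(k_0\Gamma^j,(1+\zeta/8)^j)$ is good for a fixed large $k_0$ and all $j\ge0$. Choose $j$ with $k=k_0\Gamma^j\in(\sqrt L/\Gamma,\sqrt L]$. The corresponding $\mu$ is at least $L^{3\varepsilon}$, for a suitable $\varepsilon>0$ and large $L$.

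Apply (6) in $R$ with $\rho=L$ to the $88L$ possible starting nodes. The total failure probability is at most $176L\,2^{-\lfloor L/(k+1)\rfloor}$. Since every second node of a path is odd, the lemma follows. ∎

### D. Proof of Theorem 1

For an odd node $a$, put $M(r)=\mathbb E\,h_{a+B_r}(a)$. This is nonincreasing in $r$ and at most $\beta$.

**Lemma 7.** *For every $p>0$ there is $C_p$, depending only on $p$ and $q$, such that $M(r)\le C_p\,\beta\,r^{-p}$.*

*Proof.* Put $\ell=\lceil L^{1+2\varepsilon}\rceil$. Let $\sigma$ be the $P_J$-probability that the event in Lemma 6 fails.

The *level* of an odd node $b\in D_R\cap S$ is the least number of odd nodes on a path in $D_R\cap S$ from $\{|a|=11L\}$ to $b$. Along a path, levels of successive odd nodes rise by at most one. On the event in Lemma 6, each of the levels $1,\dots,\ell$ therefore meets every crossing in $D_R$.

On that event let $\mathcal N$ be one of these levels, chosen uniformly. Otherwise let $\mathcal N=S^o$. Then

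$$p_a:=P_J(a\in\mathcal N)\le\delta_R(a)/\ell+\sigma.$$

The entropy of the indicator of $a\in\mathcal N$ is at most $p_a\log(e/p_a)\le p_aL^\varepsilon+e^{-L^\varepsilon}$. Lemma 4, subadditivity of entropy and $\delta_R\le\min(1,h_R)$ give

$$T\le\sum_{a\in S^o}\Big[\frac{1+L^\varepsilon}{\ell}\,h_R(a)+\sigma(\beta+L^\varepsilon)+e^{-L^\varepsilon}\Big].$$

Since $a+B_{3L}\subset R$ for $a\in S$,

$$\mathbb ET\le CL^{1-\varepsilon}M(3L)+C_p\beta L^{-p}.$$

Next use Lemma 3 with $s_0=1/L$. For $|s|\le1/L$, the densities of $\mathbb P_{s,0}$ and $\mathbb P_{-s,0}$ with respect to $\mathbb P$ have product at least $(1-s^2/\min(q,1-q)^2)^{|B|}$. For large $L$, their sum is thus bounded below by a positive constant.

Also $\Lambda\subset a+B_{15L}$ for $a\in B_L$. Hence $\mathbb ET\ge C^{-1}L\,M(15L)$, and

$$M(15L)\le CL^{-\varepsilon}M(3L)+C_p\beta L^{-p}.$$

The numbers $w_j=5^{jp}M(3\cdot5^j)/\beta$ satisfy $w_j\le5^{jp}$. They also satisfy $w_{j+1}\le w_j/2+C_p'$ beyond an index depending only on $p$ and $q$. So they are bounded in terms of $p$ and $q$. Monotonicity of $M$ finishes the proof. ∎

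*Proof of Theorem 1.* We first remove the factor $\beta$. Fix $r$, and put $V=(2r+1)^2$ and $d=2n$. Let $\theta\in\mathbb R^d$ be the vector of logarithms of the activities. For each $z\in\mathbb Z^d$ with $|z|\le V$, impose on $\theta'$ the constraint

$$z\cdot\theta'=z\cdot\theta\ \text{ if }|z\cdot\theta|\le2V,\qquad z\cdot\theta'\ge2V\ \text{ if }z\cdot\theta>2V.$$

This polyhedron contains $\theta$. It contains no line, since every coordinate is bounded on at least one side. It therefore has a vertex $\theta'$, and Cramer's rule gives $|\theta'|\le2\,d!\,V^d$.

Fix any states and boundary condition on a window of $V$ nodes. Measure weights relative to a feasible set that is heaviest under $\theta$. Each feasible set then has the same relative weight under $\theta$ and $\theta'$, or relative weight at most $e^{-2V}$ under both. There are at most $2^V$ sets, so the two laws differ by at most $e^{-V}$ in total variation.

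Apply Lemma 7 to $\theta'$ with $p=4n+3$. For odd $a$ and the original activities, we obtain

$$\mathbb E\,\delta_{a+B_r}(a)\le C(n,q)\,r^{-3}.\tag{7}$$

Finally, take $N=4$, and call a grid point $x$ bad if the disagreement set meets $x+B_k$. It then contains an odd node of $x+B_{k+1}$. By (7) and Lemma 2, this has probability at most $C(n,q)/k$ under $D_{x+B_{10k}}$. Fix $k=k(n,q)$ so that this is at most $p(4,1)$.

Let $a$ be any node and $r\ge22k$. If $a\in D_{a+B_r}$, a disagreement path from $a$ reaches distance $r/2$. All points of its trace are bad, and their boxes lie in $a+B_r$. Observation 1 gives

$$\mathbb E\,\delta_{a+B_r}(a)\le2^{-\lfloor r/(2k+2)\rfloor}.$$

Smaller values of $r$ are covered by enlarging $C$. ∎
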